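\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Learning to steer with Brownian noise:\\ the optimal regret up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of not knowing the two extreme drift rates $\theta=(\theta_0,\theta_1)$ in the ergodic bounded velocity follower problem. For quadratic loss, Ankirchner, Christensen, Kallsen, Le Borne and Perko obtained a regret of order $\log T$, given an a priori bound on the optimal threshold. We present an algorithm that needs no such bound and has regret $\kappa(\theta)\log T+O(1)$, with an explicit constant $\kappa(\theta)$. Conversely, every strategy has regret at least $\kappa(\theta)\log T-O(1)$ for almost every $\theta$. A quantitative form of this statement shows that the algorithm is also minimax and Bayes optimal up to an additive constant. The results hold for a broad class of convex losses. For quadratic loss, the leading constant of the earlier algorithm exceeds $\kappa(\theta)$ by a factor of more than $3.6$.
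\end{abstract}
\noindent
{\small\textit{2020 MSC:} Primary 93E35; secondary 93E20, 62M05, 60J55\\
\textit{key words:} adaptive stochastic control, bounded velocity follower problem, exact regret asymptotics, regret lower bounds, local time}

\section{Introduction}

A controller who does not know the parameters of a system has to infer them from the trajectory that is being controlled. The resulting extra cost is called the regret. When good controls also produce informative data, one expects the squared estimation error at time $t$ to be of order $1/t$, and hence the regret up to time $T$ to be of order $\log T$. Bounds of this order are now available for several continuous-time models.

The order alone does not distinguish an algorithm that uses its data efficiently from one that wastes most of them. Nor does it say how much of the regret is unavoidable. In this article we answer both questions, up to a bounded term, for the steering problem of \cite{ACKLP}.

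\subsection{Problem formulation}
The decision maker chooses the position $u_t\in[0,1]$ of a steering wheel and observes the state
\begin{equation}\label{sde}
dX_t=\big((1-u_t)\theta_0+u_t\theta_1\big)\,dt+dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Brownian motion. The drift thus ranges over $[\theta_0,\theta_1]$, as in the bounded velocity follower problem of \cite{BSW}. The parameter
\[
\theta=(\theta_0,\theta_1)\in\Theta:=(-\infty,0)\times(0,\infty)
\]
is unknown. Costs accrue at the rate $\ell(X_t)$, where $\ell$ is a convex loss function. If $\theta$ were known, the long-run average cost would be minimized by $u_t=1_{\{X_t\le\delta\}}$ for a certain threshold $\delta=\delta(\theta)$. Writing $X^*$ for the state under this control, we define the regret of a strategy $u$ by
\[
R^u_\theta(T):=\E\int_0^T\ell(X_t)\,dt-\E\int_0^T\ell(X^*_t)\,dt .
\]

The main result of \cite{ACKLP}, Theorem 3.2 there, concerns $\ell(x)=x^2$. It states that if a number $K\ge|\delta|$ is known in advance, then an algorithm called Adaptive Position Averaging with Clipping (APAC) has regret at most $C(1+\log T)$, where $C$ is an unspecified constant depending on $\theta$ and $K$. No lower bound is given.

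\subsection{Structure of the paper and main contributions}
Section \ref{sec:full} solves the problem with known parameters for convex losses. It also compares the regret of an arbitrary strategy with the accumulated gap in the Hamilton-Jacobi-Bellman equation.

Section \ref{sec:learning} contains the main results. Theorem \ref{thm:upper} shows that an algorithm which averages velocities, and uses no a priori bound, has regret $\kappa(\theta)\log T+O(1)$ for every $\theta\in\Theta$. For quadratic loss,
\begin{equation}\label{kappa-quad}
\kappa(\theta)=\frac{(\theta_1-\theta_0)(\theta_1^3-\theta_0^3)}{4\,\theta_0^4\,\theta_1^4}.
\end{equation}
Theorem \ref{thm:lower} is the converse. For any strategy, the parameters in a given compact set at which the regret ever falls below $\kappa(\theta)(\log T-y)$ form a set of Lebesgue measure at most $Ce^{-y/2}$. The exponent $1/2$ is sharp. It follows that our algorithm is optimal up to an additive constant at almost every parameter, in the minimax sense and in the Bayesian sense. Proposition \ref{prop:apac} gives the exact asymptotics of APAC for comparison.

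Section \ref{sec:properties} provides estimates for the controlled process and the drift estimator, and Section \ref{sec:proofs} proves the regret rates. The main difficulty is that the lower bound has to cover strategies which are not of threshold type and may experiment deliberately. We assign an observable effective threshold to any such strategy. If its regret is too small, this threshold yields a profitable bet against the Bayesian forecast of the state. Such a bet can succeed only on a small set of parameters.

\subsection{Related Literature}
The closest work is \cite{ACKLP}, from which we take the model and the regret criterion. For Brownian reflection control, \cite{PYY} proves an $O(\log T)$ bound under an a priori restriction on the parameter. A bound of order $(\log T)^2$ for ergodic market making is given in \cite{CSST}. In a trading problem where the control does not affect the observations, \cite{Lee} uses Poisson equations to compute the leading constant of the logarithmic regret of particular learning rules. Lemma \ref{lem:poisson} below relies on the same classical device. Sharp logarithmic constants in the adaptive control of linear regression models go back to \cite{Lai}. Recent minimax lower bounds based on the van Trees inequality include \cite{AT} for a search problem and \cite{Liu} for linear-quadratic control. We are not aware of an earlier lower bound or an exact constant for the steering problem.

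The form of our lower bound comes from universal coding and prediction. Logarithmic lower bounds for almost every parameter are due to Rissanen \cite{Rissanen}. The supermartingale comparison with a Bayesian mixture appears in \cite{Dawid}, and exponentially small exceptional sets appear in \cite{MF}. Lemma \ref{lem:bet} is a version of these ideas. Our contribution is the reduction of the control problem to that lemma with a bounded total error. The estimator we use is a regularized form of the maximum likelihood estimator studied for a fixed threshold in \cite{LP}, and the exponential bound in the proof of Lemma \ref{lem:est} is a standard self-normalized estimate, cf.\ \cite{APS}.

\section{The ergodic bounded velocity follower problem with convex loss}\label{sec:full}

Throughout, $\ell:\R\to[0,\infty)$ is convex and of at most polynomial growth, with
\begin{equation}\label{loss}
\ell(x)\to\infty\quad\text{and}\quad \ell'(x)/\ell(x)\to0\qquad\text{as }|x|\to\infty,
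\end{equation}
where $\ell'$ is the right derivative. Examples are $|x|^p$ with $p\ge1$ and $c_1x^++c_2x^-$ with $c_1,c_2>0$.

We use the weak formulation of \eqref{sde}. Let $X-x_0$ be an $(\cF_t)$-Brownian motion on a space $(\Omega,\cF,(\cF_t),\P_0)$ satisfying the usual conditions. The filtration may be larger than that of $X$, which allows for randomization. A \emph{strategy} is any progressively measurable process $u$ with values in $[0,1]$. Put $a_t:=(1-u_t,u_t)^\top$. For $\theta\in\R^2$, define $\P_\theta$ on each $\cF_t$ by the density
\[
\Lambda^\theta_t:=\exp\Big(\int_0^t\theta\cdot a_s\,dX_s-\frac12\int_0^t(\theta\cdot a_s)^2ds\Big)
\]
with respect to $\P_0$. By Girsanov's theorem, \eqref{sde} holds under $\P_\theta$ on every finite time interval. We say that $u$ \emph{uses the threshold} $z$ at time $t$ if $u_t=1_{\{X_t\le z\}}$. The drift is then $b_z(X_t)$, where $b_z(x):=\theta_0$ for $x>z$ and $b_z(x):=\theta_1$ for $x\le z$.

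We fix a compact set $Q\subset\Theta$ and, unless stated otherwise, take $\theta\in Q$. We often omit $\theta$ and $u$ from the notation. Constants $C$, and those implicit in $O(\cdot)$, depend only on $Q$, $\ell$ and $x_0$. \emph{They never depend on the strategy.} We write $\|\cdot\|_p$ for the norm of $L^p(\P_\theta)$, $1\le p<\infty$, and constants $C_p$ may also depend on $p$. For matrices, $|\cdot|$ is the operator norm. It\^o's formula will also be applied to functions with a locally Lipschitz derivative, see \cite[Section VI.1]{RY}. Since the drift is bounded, integrals of polynomially bounded functions of $X$ against $W$ are martingales.

Set
\[
D:=\theta_1-\theta_0,\qquad p_0:=\frac{\theta_1}{D},\qquad p_1:=\frac{|\theta_0|}{D},\qquad \rho:=2\theta_1p_1,\qquad \alpha:=\frac12\min_{\theta\in Q}\min(p_0,p_1).
\]
Under a fixed threshold $z$ the state has the invariant density $f_z(x):=\rho\, e^{2b_z(x)(x-z)}$, which gives mass $p_0$ to $(z,\infty)$ and mass $p_1$ to $(-\infty,z]$.

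Let $\Xi$ be exponentially distributed with mean one. For $s\ne0$ define
\[
A(x,s):=\E\,\ell\Big(x-\frac{\Xi}{2s}\Big)=\int_{\{y:\,s(y-x)<0\}}2|s|\,e^{2s(y-x)}\ell(y)\,dy .
\]
The first expression shows that $A$ is convex in $x$. The second shows that $A$ has a locally Lipschitz gradient. Differentiating both gives
\begin{equation}\label{Ax}
\partial_xA(x,s)=\E\,\ell'\Big(x-\frac{\Xi}{2s}\Big)=2s\big(\ell(x)-A(x,s)\big).
\end{equation}

\begin{Lemma}\label{lem:delta}
For each $\theta\in\Theta$ there is a unique $\delta=\delta(\theta)$ with $A(\delta,\theta_0)=A(\delta,\theta_1)$. If $\eta$ denotes this common value, then $q:=2(\eta-\ell(\delta))>0$. The gradient $\nabla\delta$ exists on $\Theta$, is locally Lipschitz and does not vanish.
\end{Lemma}
\begin{proof}
Consider
\[
\Delta(x):=A(x,\theta_0)-A(x,\theta_1)=\E\int_{-\Xi/(2\theta_1)}^{\Xi/(2|\theta_0|)}\ell'(x+y)\,dy .
\]
The function $\ell'$ is nondecreasing, negative near $-\infty$ and positive near $+\infty$. Hence $\Delta'>0$ by \eqref{Ax}, and $\Delta$ takes both signs by monotone convergence. So $\Delta$ has a unique zero $\delta$, and \eqref{Ax} gives $Dq=\Delta'(\delta)>0$. By the implicit function theorem,
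\[
\nabla\delta=\frac1{Dq}\big(-\partial_sA(\delta,\theta_0),\ \partial_sA(\delta,\theta_1)\big)^\top,
\]
which is locally Lipschitz. Finally, nondecreasing functions of $\Xi$ are nonnegatively correlated, so
\[
2\theta_0^2\,\partial_sA(\delta,\theta_0)=\E\Big[\Xi\,\ell'\Big(\delta+\frac{\Xi}{2|\theta_0|}\Big)\Big]\ge\partial_xA(\delta,\theta_0)=|\theta_0|q>0.\qedhere
\]
\end{proof}

Define $\varphi$ by $\varphi(\delta)=0$ and $\varphi'(x)=\big(\eta-A(x,b_\delta(x))\big)/b_\delta(x)$.

\begin{Lemma}\label{lem:phi}
The function $\varphi$ is $C^2$, and $\varphi'(\delta)=0$ and $\varphi''\ge\varphi''(\delta)=q$. Uniformly in $\theta\in Q$, the function $\varphi''$ is locally Lipschitz and polynomially bounded, and $\varphi''(x)/|\varphi'(x)|\to0$ as $|x|\to\infty$. For $x\in\R$ and $u\in[0,1]$,
\begin{equation}\label{hjb}
(\theta_0+Du)\varphi'(x)+\tfrac12\varphi''(x)+\ell(x)-\eta=g(x,u):=D\varphi'(x)\big(u-1_{\{x\le\delta\}}\big),
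\end{equation}
and
\begin{equation}\label{gap}
g(x,u)\ge Dq\,|x-\delta|\,\big|u-1_{\{x\le\delta\}}\big|.
\end{equation}
\end{Lemma}
\begin{proof}
By the definition of $\eta$, the function $\varphi'$ is continuous and vanishes at $\delta$. For $x\ne\delta$ and $s=b_\delta(x)$, \eqref{Ax} gives
\[
\varphi''(x)=-\partial_xA(x,s)/s=2\big(A(x,s)-\ell(x)\big).
\]
The last expression tends to $q$ from both sides of $\delta$, and it yields the regularity, the growth bound and \eqref{hjb}. The middle expression is nonincreasing to the left of $\delta$ and nondecreasing to the right. Thus $\varphi''\ge q$, which implies \eqref{gap}. By \eqref{loss}, for each $\beta>0$ there is $C_\beta$ with $|\ell'|\le\beta\ell+C_\beta$. Then $|\partial_xA|\le\beta A+C_\beta$, and hence $\varphi''\le\beta|\varphi'|+C'_\beta$. Since $|\varphi'(x)|\ge q|x-\delta|$, the ratio $\varphi''/|\varphi'|$ tends to zero.
\end{proof}

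Thus $(\varphi,\eta)$ solves the ergodic Hamilton-Jacobi-Bellman equation, and $g\ge0$ measures how far an action is from attaining the minimum in it. We will mostly work with the nondecreasing function
\[
G(T):=\E\int_0^Tg(X_t,u_t)\,dt .
\]
The following verification theorem needs no stability assumption on the strategy.

\begin{Th}\label{thm:verif}
For every strategy and all $T\ge0$,
\begin{equation}\label{RG}
G(\alpha T)-C\le R(T)\le G(T)+C\qquad\text{and}\qquad \E X_T^2\le C\big(1+G(T)\big).
\end{equation}
The threshold $\delta$ minimizes the long-run average cost, and the minimum is $\eta$.
\end{Th}
\begin{proof}
By It\^o's formula and \eqref{hjb},
\begin{equation}\label{cost}
\E\int_0^T\ell(X_t)\,dt=\eta T+\varphi(x_0)-\E\varphi(X_T)+G(T).
\end{equation}
We have $\varphi(x)\ge q(x-\delta)^2/2$, and $G\equiv0$ for the threshold $\delta$. All claims therefore follow from \eqref{cost} once we show, for every strategy, that
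\begin{equation}\label{terminal}
\E\varphi(X_T)\le C+G(T)-G(\alpha T).
\end{equation}

Let $\lambda:=|\theta_0|$. Choose $x_1>\delta$, the same for all $\theta\in Q$, with $\varphi''\le\lambda\varphi'$ on $[x_1,\infty)$. Define $\chi$ by $\chi(-\infty)=0$ and
\[
\chi'(x)=\begin{cases}\varphi'(x_1)e^{\lambda(x-x_1)},&x\le x_1,\\ \varphi'(x),&x>x_1.\end{cases}
\]
Then $\chi'$ is positive and increasing, and $\chi''\le\lambda\chi'$ away from $x_1$. In particular $\chi(x)\le Ce^{\lambda x}$. Moreover $\varphi(x)1_{\{x>\delta\}}\le\chi(x)+C$.

The process $Y_t:=X_t-\lambda(T-t)/2$, $t\le T$, has drift $Du_t-\lambda/2$. Hence the drift of $\chi(Y_t)$ is at most $Du_t\chi'(Y_t)$. If $X_t>x_1$, this is at most $Du_t\varphi'(X_t)=g(X_t,u_t)$. Otherwise it is at most $Ce^{-\lambda^2(T-t)/2}$. With $s:=\alpha T$ we obtain
\[
\E\big[\varphi(X_T)1_{\{X_T>\delta\}}\big]\le C+\E\chi(Y_s)+\E\int_s^Tg(X_t,u_t)1_{\{X_t>\delta\}}\,dt .
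\]
Since $X_s\le x_0+\theta_1s+W_s$ and $s\le\lambda T/(2D)$, we have $\E\chi(Y_s)\le C\exp(\lambda Ds-\lambda^2T/2)\le C$. The same argument for $-X$, with $\lambda=\theta_1$ and $1-u$ in place of $u$, gives the corresponding bound below $\delta$. Adding the two bounds proves \eqref{terminal}.
\end{proof}

In particular $R(T)\ge-C$ for all strategies. Comparing with the informed optimum for the finite horizon $T$, instead of with $X^*$, would thus change the regret only by a bounded amount.

\section{Learning the optimal control at the optimal rate}\label{sec:learning}

Define
\begin{equation}\label{kappa}
J:=\begin{pmatrix}p_0&0\\0&p_1\end{pmatrix},\qquad \sigma^2:=\nabla\delta^\top J^{-1}\nabla\delta,\qquad c:=\tfrac12D\rho q=|\theta_0|\theta_1q,\qquad \kappa(\theta):=c\,\sigma^2 .
\end{equation}
Here $J$ is the Fisher information per unit time under any fixed threshold, so that $\sigma^2/t$ is the efficient variance for estimating $\delta$ at time $t$. A threshold $z$ near $\delta$ causes an extra cost of about $c(z-\delta)^2$ per unit time. By Lemma \ref{lem:delta}, $\kappa$ is positive and continuous on $\Theta$.

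For $\ell(x)=x^2$ we have $A(x,s)=x^2-x/s+1/(2s^2)$. This gives
\[
\delta=\frac1{2\theta_0}+\frac1{2\theta_1},\qquad c=1,\qquad\kappa=\frac1{4p_0\theta_0^4}+\frac1{4p_1\theta_1^4},
\]
which is \eqref{kappa-quad}.

Our algorithm estimates each drift rate by the average velocity observed in the corresponding wheel position. Let $[x]_w:=\max(-w,\min(x,w))$ denote clipping at level $w$, and put $\tau_k:=k^2$ and $I_k:=[\tau_k,\tau_{k+1})$.

\vspace{.3cm}
\noindent\textbf{Algorithm (Adaptive Velocity Averaging, AVA)}
\begin{enumerate}
\item Start with $k=0$ and $\hat\delta_0=0$.
\item\label{loop} Use the threshold $\hat\delta_k$ on $I_k$. Then increase $k$ by one.
\item At time $t=\tau_k$, form the vector $\hat\theta_t$ with components
\[
\frac{\int_0^t1_{\{u_s=i\}}\,dX_s}{1+\int_0^t1_{\{u_s=i\}}\,ds},\qquad i=0,1.
\]
\item Put $\hat\delta_k:=[\delta(\hat\theta_{\tau_k})]_{\sqrt k}$ if $\hat\theta_{\tau_k}\in\Theta$, and $\hat\delta_k:=0$ otherwise. Return to step \ref{loop}.
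\end{enumerate}
The only input of the algorithm is the loss function. It depends neither on $Q$ nor on the horizon.

\begin{Th}\label{thm:upper}
For every compact set $Q\subset\Theta$ there is a constant $C$ such that
\[
\big|R^{\mathrm{AVA}}_\theta(T)-\kappa(\theta)\log T\big|\le C\qquad\text{for all }\theta\in Q\text{ and }T\ge1 .
\]
\end{Th}
\begin{proof}
See Section \ref{sec:proof-upper}.
\end{proof}

A strategy that guesses $\delta$ correctly has bounded regret, so a lower bound for all strategies cannot hold at every parameter. Our second result bounds the size of the exceptional set, simultaneously for all horizons.

\begin{Th}\label{thm:lower}
For every compact set $Q\subset\Theta$ there is a constant $C$ such that, for every strategy $u$ and every $y\ge0$,
\[
\Leb\Big\{\theta\in Q:\ R^u_\theta(T)<\kappa(\theta)(\log T-y)\ \text{ for some }T\ge1\Big\}\le Ce^{-y/2}.
\]
\end{Th}
\begin{proof}
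See Section \ref{sec:proof-lower}.
\end{proof}

Remark \ref{rem:sharp} shows that the order $e^{-y/2}$ is attained. The two theorems together show that AVA is optimal up to an additive constant in three senses. In the infima below, the strategy may depend on $T$, $Q$ and $\mu$.

\begin{Cor}\label{cor}
\begin{enumerate}
\item For every strategy $u$ and almost every $\theta\in\Theta$ there is a finite constant $C(u,\theta)$ with
\[
R^u_\theta(T)\ge R^{\mathrm{AVA}}_\theta(T)-C(u,\theta)\qquad\text{for all }T\ge1 .
\]
\item If $Q\subset\Theta$ is compact and has positive measure, then, for $T\ge1$,
\[
\inf_u\sup_{\theta\in Q}\big(R^u_\theta(T)-\kappa(\theta)\log T\big)=O(1).
\]
\item If $\mu$ is a probability measure on $Q$ with a bounded density, then, for $T\ge1$,
\[
\inf_u\int R^u_\theta(T)\,\mu(d\theta)=\Big(\int\kappa\,d\mu\Big)\log T+O(1),
\]
where the constant also depends on the bound for the density.
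\end{enumerate}
\end{Cor}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds in 2 and 3. For a strategy $u$, let $y(\theta)$ be the positive part of $\sup_{T\ge1}\big(\log T-R^u_\theta(T)/\kappa(\theta)\big)$. Integrating the bound of Theorem \ref{thm:lower} yields $\int_Qy(\theta)\,d\theta\le2C$, uniformly in $u$. This proves the lower bounds in 2 and 3. Exhausting $\Theta$ by compact sets shows that $y(\theta)<\infty$ almost everywhere, and 1 follows from Theorem \ref{thm:upper}.
\end{proof}

We close with the comparison to \cite{ACKLP}. The APAC algorithm uses the threshold $z_0=0$ on $[0,2)$ and a threshold $z_k$ on $[2^k,2^{k+1})$ for $k\ge1$. It sets $z_{k+1}=[z_k-\bar X_k]_K$, where $\bar X_k$ is the time average of $X$ over the interval on which $z_k$ is used.

\begin{Prop}\label{prop:apac}
Let $\ell(x)=x^2$, and fix $\theta\in\Theta$ and $K>|\delta|$. Then, as $T\to\infty$,
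\[
R^{\mathrm{APAC}}_\theta(T)=\frac{2}{\log2}\Big(1+\frac{p_0^5+p_1^5}{p_0^3+p_1^3}\Big)\kappa(\theta)\log T+O(1).
\]
The factor in front of $\kappa(\theta)$ is at least $5/(2\log2)>3.6$.
\end{Prop}
\begin{proof}
See Section \ref{sec:proof-apac}.
\end{proof}

\section{Properties of the controlled process and the estimator}\label{sec:properties}

The first two lemmas concern threshold strategies and serve the analysis of the algorithms. The remaining three hold for arbitrary strategies and serve the lower bound. For both purposes we use that the drift equals $D(u_t-p_1)$, so that
\begin{equation}\label{balance}
D\int_s^t(u_r-p_1)\,dr=X_t-X_s-(W_t-W_s).
\end{equation}
A strategy that keeps the state near the origin therefore has almost no influence on the average wheel position.

\begin{Lemma}\label{lem:moments}
Let $K\ge0$. If a strategy uses only thresholds in $[-K,K]$ up to time $t$, then $\|X_t\|_p\le K+C_p$.
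\end{Lemma}
\begin{proof}
Above the level $K':=\max(K,|x_0|)$ the drift is $\theta_0$. Considering the last visit to this level, we get
\[
X_t\le K'+\sup_{s\le t}\big(W_t-W_s+\theta_0(t-s)\big).
\]
By time reversal, the supremum is stochastically dominated by an exponential variable with rate $2|\theta_0|$. The bound for $-X_t$ is symmetric.
\end{proof}

\begin{Lemma}\label{lem:poisson}
There is an exponent $d$, depending only on $\ell$, with the following property. If a strategy uses a bounded $\cF_s$-measurable threshold $\hat z$ on $[s,t)$, then
\[
\big|G(t)-G(s)-c(t-s)\E(\hat z-\delta)^2\big|\le C\,\E\Big[(1+|\hat z|^d)(\hat z-\delta)^2\big((t-s)|\hat z-\delta|+|X_t-X_s|\big)\Big].
\]
\end{Lemma}
\begin{proof}
Fix $z\in\R$. The function $F(x):=g(x,1_{\{x\le z\}})$ equals $D|\varphi'(x)|$ between $\delta$ and $z$ and vanishes elsewhere. Hence $\int F\,dx=D\varphi(z)$. By Lemma \ref{lem:phi}, for a suitable $d$,
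\[
\varphi(z)\le C(1+|z|^d)(z-\delta)^2,\qquad\big|\varphi(z)-\tfrac q2(z-\delta)^2\big|\le C(1+|z|^d)|z-\delta|^3 .
\]
Since $0\le\rho-f_z(x)\le C|x-z|$, the mean $\bar F:=\int Ff_z\,dx$ satisfies $\bar F\le\rho D\varphi(z)$ and
\[
|\bar F-c(z-\delta)^2|\le C(1+|z|^d)|z-\delta|^3 .
\]
A solution of the Poisson equation $\frac12\psi''+b_z\psi'=F-\bar F$ is given by
\begin{equation}\label{poisson}
\psi'(x)=\frac2{f_z(x)}\int_{-\infty}^x(F-\bar F)f_z\,dy=-\frac2{f_z(x)}\int_x^\infty(F-\bar F)f_z\,dy .
\end{equation}
Use the first formula for $x\le z$ and the second for $x>z$. In each case $f_z(y)/f_z(x)=e^{-2|b_z(x)||x-y|}$ on the domain of integration, and so $\sup|\psi'|\le C\varphi(z)$. It\^o's formula, applied conditionally on $\hat z=z$, shows that $\int_s^t(F(X_r)-\bar F)\,dr$ and $\psi(X_t)-\psi(X_s)$ have the same conditional mean. The claim follows.
\end{proof}

For an interval $I$ with endpoints $s<t$, let $L_I(x)$ be the local time of $X$ at $x$ accumulated during $I$. Thus $\int_IF(X_r)\,dr=\int F(x)L_I(x)\,dx$, and Tanaka's formula \cite[Section VI.1]{RY} reads
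\begin{equation}\label{tanaka}
\tfrac12L_I(x)=(X_t-x)^--(X_s-x)^-+\int_I1_{\{X_r\le x\}}\,\theta\cdot a_r\,dr+\int_I1_{\{X_r\le x\}}\,dW_r .
\end{equation}
The next lemma says that a strategy with small $G$ has nearly the same local time near $\delta$, and collects nearly the same information, as the optimal control.

\begin{Lemma}\label{lem:occ}
Let $|I|=t-s\ge1$ and $|x-\delta|\le4|I|^{-1/2}$. For every strategy,
\[
\E\big|L_I(x)-\rho|I|\big|+\Big\|\int_Ia_ra_r^\top dr-|I|J\Big\|_2\le C\sqrt{|I|\,(1+G(t))}.
\]
\end{Lemma}
\begin{proof}
Write $m:=\sqrt{|I|(1+G(t))}$. By \eqref{RG} and \eqref{balance},
\begin{equation}\label{balance2}
\|X_t-X_s\|_2+\Big\|\int_Iu_r\,dr-p_1|I|\Big\|_2\le Cm .
\end{equation}
So \eqref{tanaka} gives $L_I(y)\le2D|I|+\Upsilon(y)$, where $\Upsilon(y)\ge0$ and $\|\Upsilon(y)\|_2\le Cm$ for all $y$. Since $\E|X_t-X_s|\le C|I|$, it also gives $\E L_I(y)\le C|I|$.

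Let $N:=\int_I|u_r-1_{\{X_r\le\delta\}}|\,dr$ and $g_I:=\int_Ig(X_r,u_r)\,dr$. For $0<\beta\le1$, split the integral $N$ according to whether $|X_r-\delta|\le\beta$. By \eqref{gap},
\[
N\le4D\beta|I|+\int_{\delta-1}^{\delta+1}\Upsilon(y)\,dy+\frac{g_I}{Dq\beta}.
\]
This holds pathwise for all such $\beta$. Take $\beta=\sqrt{g_I/|I|}$ if $0<g_I\le|I|$, let $\beta\to0$ if $g_I=0$, and use $N\le|I|$ if $g_I>|I|$. In all cases $N\le C\sqrt{|I|g_I}+\int_{\delta-1}^{\delta+1}\Upsilon(y)\,dy$. Hence $\|N\|_2\le Cm$.

The entries of $a_ra_r^\top-\mathrm{diag}(1-u_r,u_r)$ are $\pm u_r(1-u_r)$, and $u_r(1-u_r)\le|u_r-1_{\{X_r\le\delta\}}|$. Together with \eqref{balance2}, this proves the matrix estimate.

For the local time, note that $|1_{\{X_r\le x\}}\theta\cdot a_r-\theta_1u_r|\le D|u_r-1_{\{X_r\le x\}}|$ and
\[
\E\int_I|u_r-1_{\{X_r\le x\}}|\,dr\le\E N+|x-\delta|\sup_y\E L_I(y)\le Cm .
\]
Thus \eqref{tanaka} and \eqref{balance2} give $\E\big|\frac12L_I(x)-\theta_1p_1|I|\big|\le Cm$, and $2\theta_1p_1=\rho$.
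\end{proof}

We turn to estimation. For an arbitrary strategy put
\[
V_t:=\Id+\int_0^ta_sa_s^\top ds,\qquad\hat\theta_t:=V_t^{-1}\int_0^ta_s\,dX_s .
\]
For $\{0,1\}$-valued strategies this is the estimator used by AVA. The linear approximations of the errors in $\theta$ and $\delta$ are
\[
\xi_t:=(tJ)^{-1}M_t\quad\text{and}\quad\varepsilon_t:=\nabla\delta(\theta)\cdot\xi_t,\qquad\text{where }M_t:=\int_0^ta_s\,dW_s .
\]
Indeed, $V_t(\hat\theta_t-\theta)=M_t-\theta$, and therefore
\begin{equation}\label{lin}
\hat\theta_t-\theta-\xi_t=(tJ)^{-1}\big((tJ-V_t)(\hat\theta_t-\theta)-\theta\big).
\end{equation}
As $J\ge2\alpha\,\Id$, we also have
\begin{equation}\label{good}
|\hat\theta_t-\theta|\le\frac{|M_t-\theta|}{\alpha t}\qquad\text{outside the event }B_t:=\{|V_t-tJ|>\alpha t\}.
\end{equation}
The Burkholder-Davis-Gundy inequality and the identity $\E M_tM_t^\top=\E V_t-\Id$ give
\begin{equation}\label{xi}
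\|\xi_t\|_p\le C_pt^{-1/2},\qquad\big|\E\varepsilon_t^2-\sigma^2/t\big|\le Ct^{-2}\big(1+\E|V_t-tJ|\big).
\end{equation}

\begin{Lemma}\label{lem:est}
Let $\nu_t:=(\hat\theta_t-\theta)\cdot a_t$. For every strategy and all $t\ge1$,
\[
\E\int_0^t\nu_s^2\,ds\le C\log(2+t)\qquad\text{and}\qquad\E|\hat\theta_t-\theta-\xi_t|\le C\big(1+G(t)\big)t^{-3/4}.
\]
\end{Lemma}
\begin{proof}
Let $U_t:=(M_t-\theta)^\top V_t^{-1}(M_t-\theta)$, so that $U_t\ge|\hat\theta_t-\theta|^2$. Since $d\log\det V_t=a_t^\top V_t^{-1}a_t\,dt$, It\^o's formula gives, for any $\theta\in\R^2$,
\begin{equation}\label{U}
U_t-|\theta|^2-\log\det V_t=2\int_0^t\nu_s\,dW_s-\int_0^t\nu_s^2\,ds .
\end{equation}
We have $|\nu_s|\le|M_s-\theta|$ and $\det V_t\le(1+t)^2$, so taking expectations proves the first claim.

The exponential of half the right-hand side of \eqref{U} is a supermartingale. Hence $\E e^{U_t/2}\le C(1+t)$, and so $\|\hat\theta_t-\theta\|_8\le C\sqrt{\log(2+t)}$. Lemma \ref{lem:occ} with $I=[0,t]$ gives $\|V_t-tJ\|_2^2\le Ct(1+G(t))$, and thus $\P(B_t)\le C(1+G(t))/t$. By H\"older's inequality,
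\[
\E\big[|\hat\theta_t-\theta-\xi_t|1_{B_t}\big]\le C\sqrt{\log(2+t)}\;\P(B_t)^{7/8}\le C\big(1+G(t)\big)t^{-3/4}.
\]
By \eqref{lin}, \eqref{good} and the Cauchy-Schwarz inequality, the complement of $B_t$ contributes at most $C(1+G(t))/t$.
\end{proof}

The last lemma limits the gain from betting against the drift forecast $\hat\theta_t\cdot a_t$. Let $\pi$ be the standard normal distribution on $\R^2$.

\begin{Lemma}\label{lem:bet}
Fix a strategy and a bounded progressively measurable process $H$, neither depending on $\theta$. For $\theta\in\R^2$ let
\[
S_\theta(T):=\E_\theta\int_0^T\Big(H_t\,(\theta-\hat\theta_t)\cdot a_t-\tfrac12H_t^2\Big)dt,\qquad S^*_\theta:=\sup_{T\ge0}S_\theta(T)\in[0,\infty].
\]
Then $\pi\{\theta:S_\theta^*>y\}\le e^{1-y}$ for all $y\in\R$.
\end{Lemma}
\begin{proof}
Fix a finite horizon $n$. On $\cF_t$, $t\le n$, the mixture $\bar\P:=\int\P_\theta\,\pi(d\theta)$ has the $\P_0$-density
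\[
\bar\Lambda_t=(\det V_t)^{-1/2}\exp\big(\tfrac12\hat\theta_t^\top V_t\hat\theta_t\big)=\exp\Big(\int_0^t\hat\theta_s\cdot a_s\,dX_s-\frac12\int_0^t(\hat\theta_s\cdot a_s)^2ds\Big).
\]
The first equality is a Gaussian integral, and the second is \eqref{U} for $\theta=0$. By Girsanov's theorem, $X_t-x_0-\int_0^t\hat\theta_s\cdot a_s\,ds$ is a $\bar\P$-Brownian motion. Put
\[
Z_t:=\int_0^tH_s\,(dX_s-\hat\theta_s\cdot a_s\,ds)-\frac12\int_0^tH_s^2\,ds,\qquad Z^*:=\sup_{t\le n}Z_t\ge0 .
\]
Then $e^Z$ is a $\bar\P$-martingale, so $\bar\P(Z^*>r)\le e^{-r}$ by Ville's maximal inequality. On the other hand, $S_\theta(T)=\E_\theta Z_T\le\E_\theta Z^*$ for $T\le n$. If the set $B:=\{\theta:\sup_{T\le n}S_\theta(T)>y\}$ has positive measure, it follows that
\[
y\,\pi(B)\le\int_0^\infty\!\!\int_B\P_\theta(Z^*>r)\,\pi(d\theta)\,dr\le\int_0^\infty\min\big(\pi(B),e^{-r}\big)\,dr=\pi(B)\big(1-\log\pi(B)\big).
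\]
Hence $\pi(B)\le e^{1-y}$. Now let $n\to\infty$.
\end{proof}

\section{Proof of the regret rates}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proof-upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $t\ge1$. Up to time $t$ the thresholds of AVA are bounded by $t^{1/4}$, so $\|X_t\|_p\le C_pt^{1/4}$ by Lemma \ref{lem:moments}. Since $u$ is $\{0,1\}$-valued, $a_sa_s^\top=\mathrm{diag}(1-u_s,u_s)$, and \eqref{balance} yields
\begin{equation}\label{V-ava}
\|V_t-tJ\|_p\le C_p\sqrt t .
\end{equation}
Thus $\P(B_t)\le C_pt^{-p}$ for every $p$. On $B_t$ we use $|\hat\theta_t-\theta|\le|M_t-\theta|$, and outside $B_t$ we use \eqref{good}. This gives the first of the following bounds, and the second then follows from \eqref{lin} and \eqref{V-ava}:
\[
\|\hat\theta_t-\theta\|_p\le C_pt^{-1/2},\qquad\|\hat\theta_t-\theta-\xi_t\|_p\le C_pt^{-1}.
\]

Choose $\beta>0$ such that the closed $\beta$-neighbourhood of $Q$ lies in $\Theta$. For all $k$ beyond an index depending only on $Q$ and $\ell$, we have $\hat\delta_k=\delta(\hat\theta_{\tau_k})$ on the event $\{|\hat\theta_{\tau_k}-\theta|\le\beta\}$. On this event, Lemma \ref{lem:delta} gives
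\[
|\hat\delta_k-\delta-\varepsilon_{\tau_k}|\le C|\hat\theta_{\tau_k}-\theta|^2+C|\hat\theta_{\tau_k}-\theta-\xi_{\tau_k}|.
\]
The complementary event has probability at most $C_pk^{-p}$ for every $p$, and always $|\hat\delta_k|\le\sqrt k$. Hence $\|\hat\delta_k-\delta-\varepsilon_{\tau_k}\|_p\le C_pk^{-2}$ for all $k\ge1$. With \eqref{xi} and \eqref{V-ava} we conclude that
\[
\|\hat\delta_k-\delta\|_p\le C_pk^{-1},\qquad\E(\hat\delta_k-\delta)^2=\sigma^2k^{-2}+O(k^{-3}).
\]

Now apply Lemma \ref{lem:poisson} on $I_k$, which has length $2k+1$. By H\"older's inequality, its error term is at most $Ck^{-2}(1+\sqrt k)$. Therefore
\[
G(\tau_{k+1})-G(\tau_k)=\frac{2\kappa}k+O(k^{-3/2}),\qquad k\ge1 .
\]
As $G(1)\le C$, summation gives $G(\tau_n)=\kappa\log\tau_n+O(1)$. By monotonicity, $G(T)=\kappa\log T+O(1)$ for all $T\ge\alpha$. The theorem now follows from \eqref{RG}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof-lower}

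Fix an arbitrary strategy $u$. For $k\ge1$, its \emph{effective threshold} $\zeta_k$ is defined by
\begin{equation}\label{zeta}
\int_{I_{k-1}}1_{\{X_t\le\zeta_k\}}\,dt=\int_{I_{k-1}}u_t\,dt .
\end{equation}
Since local times exist, the left-hand side is almost surely continuous in $\zeta_k$. It runs from $0$ to $|I_{k-1}|$ as $\zeta_k$ runs through the range of $X$ on $[\tau_{k-1},\tau_k]$. We take the smallest solution in this range, which is $\cF_{\tau_k}$-measurable.

Using Lemma \ref{lem:delta} and a smooth cutoff, choose a function $\tilde\delta:\R^2\to\R$ with a bounded Lipschitz gradient that equals $\delta$ near $Q$. Similarly, choose a bounded Lipschitz function $\gamma:\R^2\to\R^2$ that equals $J^{-1}\nabla\delta/\sigma^2$ on $Q$. For $\theta\in Q$ we then have
\begin{equation}\label{gamma}
\gamma(\theta)^\top J\xi_t=\varepsilon_t/\sigma^2,\qquad\gamma(\theta)^\top J\gamma(\theta)=1/\sigma^2 .
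\end{equation}
We bet on the deviation of the effective threshold from the estimated one. Put $H:=0$ on $I_0$, and for $k\ge1$ put
\[
w_k:=k^{-19/20},\qquad h_k:=\big[\zeta_k-\tilde\delta(\hat\theta_{\tau_k})\big]_{w_k},\qquad H_t:=h_k\,\gamma(\hat\theta_{\tau_k})\cdot a_t\quad\text{for }t\in I_k .
\]
The process $H$ is bounded and progressively measurable, and it does not depend on $\theta$. Let $S=S_\theta$ be as in Lemma \ref{lem:bet}. The following estimate says that whatever the strategy saves on one interval is won by the bet on the next.

\begin{Lemma}\label{lem:block}
For all $\theta\in Q$ and $k\ge1$,
\[
G(\tau_k)-G(\tau_{k-1})+2\kappa\big(S(\tau_{k+1})-S(\tau_k)\big)\ge\frac{2\kappa}k-C\big(1+G(\tau_{k+1})\big)k^{-7/5}.
\]
\end{Lemma}
\begin{proof}
Write $\Gamma:=1+G(\tau_{k+1})$, and abbreviate $w=w_k$, $h=h_k$, $\zeta=\zeta_k$, $\xi=\xi_{\tau_k}$ and $\varepsilon=\varepsilon_{\tau_k}$. We will use repeatedly that $k^{-1}\le w\le1$ and
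\[
wk^{-1/2}\le w^2k^{1/2}=k^{-7/5}.
\]
For $t\in I_k$ we have $\E|\xi_t-\xi|\le Ck^{-3/2}$ directly from the definition of $\xi_t$. Lemma \ref{lem:est} therefore gives
\begin{equation}\label{frozen}
\E|\hat\theta_t-\theta-\xi|\le C\Gamma k^{-3/2},\qquad t\in I_k .
\end{equation}

\emph{Step 1: reduction to the effective threshold.}
Let $I:=I_{k-1}$, so that $|I|=2k-1$. Since $\varphi'$ is increasing,
\[
\big(\varphi'(X_t)-\varphi'(\zeta)\big)\big(u_t-1_{\{X_t\le\zeta\}}\big)\ge0 .
\]
Integrating over $I$ and using \eqref{zeta}, we obtain the pathwise inequality
\[
\int_Ig(X_t,u_t)\,dt\ge D\int_I\varphi'(X_t)\big(1_{\{X_t\le\zeta\}}-1_{\{X_t\le\delta\}}\big)dt=D\int_\delta^\zeta\varphi'(x)L_I(x)\,dx .
\]
Let $Y:=[\zeta-\delta]_{2w}$. As $\varphi'(x)$ has the sign of $x-\delta$, the last integral does not increase when $\zeta$ is replaced by $\delta+Y$. Hence
\[
\int_Ig(X_t,u_t)\,dt\ge D\rho|I|\,\varphi(\delta+Y)-Cw\int_{\delta-2w}^{\delta+2w}\big|L_I(x)-\rho|I|\big|\,dx .
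\]
Here $D\rho\,\varphi(\delta+Y)\ge cY^2$. Since $2w\le4|I|^{-1/2}$, Lemma \ref{lem:occ} bounds the mean of the last term by $Cw^2\sqrt{k\Gamma}$. Using $Y^2\le4w^2$ to replace $|I|$ by $2k$, we arrive at
\begin{equation}\label{step1}
G(\tau_k)-G(\tau_{k-1})\ge2ck\,\E Y^2-C\Gamma k^{-7/5}.
\end{equation}

\emph{Step 2: comparison with the estimator.}
Let $\hat\varepsilon:=\tilde\delta(\hat\theta_{\tau_k})-\delta$. Comparing with $\tilde\delta(\theta+\xi)$ gives $|\hat\varepsilon-\varepsilon|\le C|\hat\theta_{\tau_k}-\theta-\xi|+C|\xi|^2$. So $\E|\hat\varepsilon-\varepsilon|\le C\Gamma k^{-3/2}$ by \eqref{frozen} and \eqref{xi}. Put $h':=[\zeta-\delta-\varepsilon]_w$. Since $h=[\zeta-\delta-\hat\varepsilon]_w$, we have $|h-h'|\le|\hat\varepsilon-\varepsilon|$.

The number $\varepsilon+h'$ is the projection of $\zeta-\delta$ onto $[\varepsilon-w,\varepsilon+w]$. If $|\varepsilon|\le w$, this interval contains $0$ and lies in $[-2w,2w]$. In that case $|\varepsilon+h'|\le|Y|$, and hence
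\[
(\varepsilon+h)^2\le Y^2+4w|\hat\varepsilon-\varepsilon| .
\]
If $|\varepsilon|>w$, then $(\varepsilon+h)^2\le4\varepsilon^2\le4\varepsilon^{22}w^{-20}$, and the last expression has mean at most $Ck^{-3}$ by \eqref{xi}. Inserting both cases into \eqref{step1} yields
\begin{equation}\label{step2}
G(\tau_k)-G(\tau_{k-1})\ge2ck\,\E(\varepsilon+h)^2-C\Gamma k^{-7/5}.
\end{equation}

\emph{Step 3: the gain of the bet.}
With $\hat\gamma:=\gamma(\hat\theta_{\tau_k})$ we have
\[
S(\tau_{k+1})-S(\tau_k)=\E\int_{I_k}\Big(h\,\hat\gamma^\top a_ta_t^\top(\theta-\hat\theta_t)-\tfrac12h^2\,\hat\gamma^\top a_ta_t^\top\hat\gamma\Big)dt .
\]
We make three successive replacements.
\begin{itemize}
\item Replace $\theta-\hat\theta_t$ by $-\xi$. By \eqref{frozen}, the error is at most $Ckw\,\Gamma k^{-3/2}$.
\item Replace $\int_{I_k}a_ta_t^\top dt$ by $2kJ$. By Lemma \ref{lem:occ}, the error is at most $C(w\|\xi\|_2+w^2)\sqrt{k\Gamma}$.
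\item Replace $\hat\gamma$ by $\gamma(\theta)$. As $\gamma$ is bounded and Lipschitz, $\|\hat\gamma-\gamma(\theta)\|_2^2\le C\,\E|\hat\theta_{\tau_k}-\theta|\le C\Gamma/k$. So the error is at most $Ck(w\|\xi\|_2+w^2)\sqrt{\Gamma/k}$.
\end{itemize}
Since $\|\xi\|_2\le C/k\le Cw$, each error is at most $C\Gamma k^{-7/5}$. By \eqref{gamma},
\begin{equation}\label{step3}
S(\tau_{k+1})-S(\tau_k)\ge-\frac k{\sigma^2}\,\E\big[2h\varepsilon+h^2\big]-C\Gamma k^{-7/5}.
\end{equation}

Multiply \eqref{step3} by $2\kappa=2c\sigma^2$ and add \eqref{step2}. The terms containing $h$ cancel, and the main term that remains is $2ck\,\E\varepsilon^2$. By \eqref{xi} and Lemma \ref{lem:occ} on $[0,\tau_k]$, it is at least $2\kappa/k-C\Gamma k^{-2}$.
\end{proof}

The error in Lemma \ref{lem:block} is summable only while $G$ is small. We therefore apply the lemma from the last time at which $G$ was large. The regret incurred up to that time pays for the earlier intervals.

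\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\theta\in Q$. The integrand defining $S$ is at least $-H_t^2-\frac12\nu_t^2$. Lemma \ref{lem:est} thus gives, for all $j\ge1$,
\begin{equation}\label{crude}
S(\tau_{j+1})\ge-C\sum_{k=1}^jkw_k^2-C\log(2+\tau_{j+1})\ge-Cj^{1/10}.
\end{equation}

We claim that
\begin{equation}\label{claim}
G(\tau_n)+2\kappa S^*_\theta\ge2\kappa\log n-C\qquad\text{for all }n\ge1 .
\end{equation}
Let $j$ be the largest index in $\{1,\dots,n\}$ with $G(\tau_j)>j^{1/5}$, and let $j:=1$ if there is none. The index $j$ is deterministic, and $G(\tau_j)\ge j^{1/5}-1$. If $j=n$, this already implies \eqref{claim}, because $S^*_\theta\ge0$.

Suppose that $j<n$. For $j<k<n$ we have $G(\tau_{k+1})\le(k+1)^{1/5}$, so the error in Lemma \ref{lem:block} is at most $Ck^{-6/5}$. Summing over these $k$ gives
\[
G(\tau_{n-1})-G(\tau_j)+2\kappa\big(S(\tau_n)-S(\tau_{j+1})\big)\ge2\kappa\log\frac n{j+1}-C .
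\]
Together with \eqref{crude}, this shows that
\[
G(\tau_n)+2\kappa S^*_\theta\ge2\kappa\log n+\Big(j^{1/5}-Cj^{1/10}-2\kappa\log(j+1)\Big)-C .
\]
The bracket is bounded below uniformly in $j\ge1$ and $\theta\in Q$, which proves \eqref{claim}.

Since $G$ is nonnegative and nondecreasing, \eqref{claim} extends to $G(T)+2\kappa S^*_\theta\ge\kappa\log T-C$ for all $T>0$. By \eqref{RG} and because $\min_Q\kappa>0$, there is a constant $C_0$, independent of the strategy, with
\[
R^u_\theta(T)\ge\kappa(\theta)\big(\log T-2S^*_\theta-C_0\big)\qquad\text{for all }\theta\in Q,\ T\ge1 .
\]
The set in the theorem is therefore contained in $\{\theta\in Q:S^*_\theta>(y-C_0)/2\}$. By Lemma \ref{lem:bet}, its $\pi$-measure is at most $Ce^{-y/2}$. The density of $\pi$ is bounded away from zero on $Q$, and the theorem follows.
\end{proof}

\begin{Remark}\label{rem:sharp}
The bound of Theorem \ref{thm:lower} is sharp up to the constant. Let $\theta^\circ$ be an interior point of $Q$, and use the fixed threshold $z=\delta(\theta^\circ)$. Lemma \ref{lem:poisson} and \eqref{RG} give $R_\theta(T)\le C+CT(z-\delta(\theta))^2$ for $T\ge1$. Hence there is a constant $C_1>0$ with $R_\theta(T)<C_1\kappa(\theta)$ on the set $\{\theta\in Q:|\delta(\theta)-z|\le T^{-1/2}\}$. Since $\delta$ is $C^1$ and $\nabla\delta(\theta^\circ)\neq0$, the measure of this set is at least a positive multiple of $T^{-1/2}$. Taking $\log T=y+C_1$ produces an exceptional set whose measure is of order $e^{-y/2}$.
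\end{Remark}

\subsection{Proof of Proposition \ref{prop:apac}}\label{sec:proof-apac}

\begin{proof}[Proof of Proposition \ref{prop:apac}]
We take $Q=\{\theta\}$ and allow the constants to depend on $K$. By Lemma \ref{lem:moments}, every moment of $X_t$ is bounded in $t$. Let $k\ge1$ and $I:=[2^k,2^{k+1})$. On $I$ the process $Y:=X-z_k$ has drift $b_0(Y)$. The Lipschitz function
\[
\omega(y):=\frac1{2|\theta_0|\theta_1}-\frac y{b_0(y)}
\]
satisfies $\frac12\omega'(y)+b_0(y)\omega(y)=-(y+\delta)$ for $y\ne0$. It\^o's formula for a primitive of $\omega$ gives
\[
z_k-\bar X_k-\delta=-2^{-k}\int_I(Y_t+\delta)\,dt=-2^{-k}\int_I\omega(Y_t)\,dW_t+r_k,\qquad\|r_k\|_p\le C_p2^{-k}.
\]
In particular, the left-hand side has $L^p$-norm at most $C_p2^{-k/2}$. Since $K>|\delta|$, clipping occurs with probability at most $C_p2^{-kp}$ for every $p$.

Let $v:=\int\omega^2f_0\,dy$. Formula \eqref{poisson} with $z=0$ and $F=\omega^2$ yields a solution of the Poisson equation with polynomial growth. Hence $\E\int_I\omega(Y_t)^2dt=2^kv+O(1)$, and we obtain
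\[
\E(z_{k+1}-\delta)^2=2^{-k}v+O(2^{-3k/2}),\qquad\|z_{k+1}-\delta\|_p\le C_p2^{-k/2}.
\]
Lemma \ref{lem:poisson} with $c=1$ now gives $G(2^{k+2})-G(2^{k+1})=2v+O(2^{-k/2})$. By summation, monotonicity of $G$ and \eqref{RG},
\[
R^{\mathrm{APAC}}_\theta(T)=\frac{2v}{\log2}\log T+O(1).
\]

It remains to compute $v$. A variable with density $f_0$ is distributed as $-\Xi/(2\theta_i)$ with probability $p_i$, $i=0,1$. In case $i$, the value of $\omega$ has mean $1/(2p_i\theta_i^2)$ and variance $1/(4\theta_i^4)$. Using $|\theta_0|=Dp_1$ and $\theta_1=Dp_0$, we find
\[
v=\sum_{i=0}^1\frac{p_i^{-1}+p_i}{4\theta_i^4}=\Big(1+\frac{p_0^5+p_1^5}{p_0^3+p_1^3}\Big)\kappa .
\]
Finally, $p_0^5+p_1^5\ge\frac12(p_0^2+p_1^2)(p_0^3+p_1^3)\ge\frac14(p_0^3+p_1^3)$, so that $v\ge\frac54\kappa$.
\end{proof}

\end{document}
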